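# Sharp Error Bounds for Bootstrapping the Incumbent Solution of Stochastic Optimization Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

An optimization algorithm under independent random restarts can be assessed by resampling $N$ test runs into $B$ paths of the incumbent solution. Xie (2017) showed that the resulting estimator of the incumbent's distribution is consistent at each fixed time and that, under an extra assumption, its bias is non-positive. We determine the order of its error. Let $T>0$ be the running time of one restart, let $\tau_{max}$ be the time horizon, and put $m=\tau_{max}/\mathbb E\min\{T,\tau_{max}\}$. The expected error, taken uniformly over all objective values and all times up to $\tau_{max}$, is at most an absolute constant times

$$\min\left\{1,\ \sqrt{\frac mN}+\sqrt{\frac{\log\log(16m)}{B}}\right\}.$$

No moment condition is needed, and output and running time may depend on each other arbitrarily. For every running time distribution and every horizon with $m\ge2$, this order is attained in the worst case over outputs, and no estimator improves the dependence on $N$. We also show, without the extra assumption, that the bias lies between $-160m/N$ and $0$. The order $m/N$ is attained for constant running times.

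# Chapter 1: Introduction

## 1.1 Estimating Performance under Random Restarts

A user of a stochastic optimization algorithm often restarts it until the available time runs out and keeps the best output. Comparing algorithms then requires the distribution of this incumbent solution over time. When each run is expensive, the distribution has to be estimated from a small test, so it is important to know how far the estimate can be trusted.

Xie [Xie17] (see also [HLX18]) modeled the incumbent solution as a stochastic process and estimated its distribution by the bootstrap. The COCO platform uses similar resampling for fixed targets [HAB+16]. Theorem 2.13 of [Xie17] states that the estimator converges in probability at each time in a fixed interval as $N,B\to\infty$. It gives no rate and no uniformity in time, and the horizon cannot grow with $N$. Theorem 2.15 there states that the bias is non-positive, provided that the bootstrap is unbiased for the distribution of the number of completed restarts. Relaxing that assumption was left open.

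More is known when the budget is a number of trials. Tang et al. [TLX+20] showed that the plug-in estimator of the expected best score is biased. Lourie et al. [LCH24] constructed distribution-free confidence bands, using the fact that the best of $k$ trials reaches a target with probability $1-(1-p)^k$. This formula does not apply to a time budget when running times are random and depend on the outputs.

The closest rates we know are due to Sarkar and Baichoo [SB26]. They certify best-of-$k$ accuracy curves for $k\le K$ from fresh paths. At precision $\epsilon$ and fixed confidence, they show that order $K/\epsilon^2$ draws and order $(\log\log K)/\epsilon^2$ paths are necessary and sufficient. Both orders have counterparts below, and our logarithmic grid in Lemma 2.9 parallels their argument. However, their budget counts draws and their curve has one index. We treat a surface indexed by both time and objective value, estimated from paths that reuse one sample, and our lower bounds hold for each running time distribution separately.

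Plug-in estimators for renewal functions and compound distributions were studied by Grübel and Pitts [GP93] and Pitts [Pit94]. We share their view of the estimator as a functional of the empirical distribution. Their results are limit theorems for a fixed distribution, whereas our bounds hold at every sample size with absolute constants.

## 1.2 Challenges and Organization

The first challenge is the accumulation of error. A path contains about $m$ restarts, and adding up their sampling errors gives only $m/\sqrt N$. In Chapter 2 we obtain $\sqrt{m/N}$, with no logarithmic loss, by showing that the error in one step of a renewal equation is controlled by the probability of reaching the target. Together with a bound on the simulation error, this gives the main result, Theorem 2.10.

The second challenge is the bias. We show that the assumption used in [Xie17] holds at all times only if the running time is constant. Theorem 2.12 removes the assumption and bounds the size of the bias.

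The last challenge is to decide whether the bounds can be improved. In Chapter 3 we prove matching lower bounds. These give necessary and sufficient conditions on $N$, $B$ and the horizon for the worst-case error to vanish.

# Chapter 2: The Error of the Bootstrap Estimator

## 2.1 Preliminaries

The letter $c$ denotes a positive absolute constant whose value may change between occurrences. We write $Pg=\int g\,dP$. A *rectangle* is a product of two intervals, which may be open, closed or unbounded on either side. We use the inequalities of Bernstein, Chernoff and Harris and the bounded differences inequality in their standard forms [BLM13].

## 2.2 Problem Definition

A restart returns an output $Y\in\mathbb R$ after a running time $T\in(0,\infty)$. Restarts $(Y_k,T_k)$ are independent with a common law $P$, which is otherwise arbitrary. Put $S_k=T_1+\dots+T_k$, with $S_0=0$, and $C(\tau)=\max\{k:S_k\le\tau\}$. Let $f(x_0)$ be the objective value known before the first restart.

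**Definition 2.1** [Xie17]. The *incumbent solution process* and its cumulative distribution function (CDF) are

$$\Gamma(\tau)=\min\{f(x_0),Y_1,\dots,Y_{C(\tau)}\},\qquad G(y;\tau)=\mathbb P(\Gamma(\tau)\le y).$$

For $y\ge f(x_0)$, this CDF and its bootstrap estimates equal $1$. We therefore consider only $y<f(x_0)$ and call such a value a *target*. Define

$$p(y)=\mathbb P(Y\le y),\qquad K_y=\inf\{k:Y_k\le y\},\qquad D_y=S_{K_y},$$

with $D_y=\infty$ if $K_y=\infty$. Then $G(y;\tau)=\mathbb P(D_y\le\tau)$. We set $G(y;\tau)=0$ for $\tau<0$.

**Definition 2.2.** The *effective number of restarts* at time $\tau>0$ is

$$\mu(\tau)=\frac{\tau}{\mathbb E\min\{T,\tau\}},$$

and $\mu(0)=1$. For $m>0$, let

$$\mathcal R_m=\big\{(y,\tau):\ \tau\ge0,\ \min\{1/p(y),\mu(\tau)\}\le m\big\}.$$

Since $1/\mu(\tau)=\mathbb E\min\{T/\tau,1\}$, the function $\mu$ is continuous and nondecreasing, and it tends to infinity. With $m=\mu(\tau_{max})$, the region $\mathcal R_m$ contains all targets at all times up to $\tau_{max}$. It also contains all times, however large, for targets with $p(y)\ge1/m$.

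The first pair of inequalities below is due to Erickson [Eri73].

**Lemma 2.3.** *For all $\tau\ge0$ and all targets $y$,*

$$\mu(\tau)\le1+\mathbb EC(\tau)\le2\mu(\tau),\qquad \mathbb EC(\tau)^2\le8\mu(\tau)^2,\qquad G(y;\tau)\le2p(y)\mu(\tau).$$

*Proof.* Assume $\tau>0$ and put $\nu=C(\tau)+1$. The sum $\sum_{k\le\nu}\min\{T_k,\tau\}$ lies in $[\tau,2\tau]$, so Wald's identity gives the first claim. For the second,

$$\mathbb E\frac{\nu(\nu+1)}2=\sum_{j,k\ge0}\mathbb P(S_{j+k}\le\tau)\le\sum_{j,k\ge0}\mathbb P(S_j\le\tau)\mathbb P(S_k\le\tau)=(\mathbb E\nu)^2 .$$

Finally, $G(y;\tau)\le\sum_{k\ge1}\mathbb P(S_{k-1}\le\tau,\ Y_k\le y)=p(y)\mathbb E\nu$. □

## 2.3 Bootstrap Estimation of the Incumbent Solution Process

The test consists of $N$ independent restarts, with empirical distribution $P_N$. A hat indicates that $P$ is replaced by $P_N$, as in $\hat p$, $\hat\mu$, $\hat{\mathcal R}_m$ and $\hat G$. Probability and expectation given the test data are written $\mathbb P^*$ and $\mathbb E^*$.

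**Definition 2.4** [Xie17]. A *bootstrap path* is the incumbent solution process of a sequence drawn with replacement from the test data. Given the data, let $\hat\Gamma_1,\dots,\hat\Gamma_B$ be independent bootstrap paths. The *bootstrap estimator* is

$$\hat G_B(y;\tau)=\frac1B\sum_{b=1}^B\mathbb I\{\hat\Gamma_b(\tau)\le y\}.$$

Thus $\mathbb E^*\hat G_B=\hat G$. In [Xie17] each path stops after $\lfloor\tau_{max}/\min_iT_i\rfloor$ draws, which does not change it on $[0,\tau_{max}]$.

## 2.4 Theoretical Analysis

We bound the sampling error $\hat G-G$ first, then the simulation error $\hat G_B-\hat G$, and then the bias. The next fact is the bivariate inequality of Kiefer and Wolfowitz, extended from quadrants to rectangles by inclusion and exclusion.

**Fact 2.5** [KW58]. *Let $Q_n$ be the empirical distribution of $n$ independent points with any law $Q$ on $\mathbb R^2$. For $w\ge1$, with probability at least $1-e^{-w}$, every rectangle $A$ satisfies $|Q_n(A)-Q(A)|\le c\sqrt{w/n}$.*

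We localize this fact by the standard device of peeling over dyadic scales.

**Lemma 2.6.** *There is an absolute constant $c_0\ge1$ with the following property. Let $m,z\ge1$ and $\eta=\sqrt{mz/N}\le1$. With probability at least $1-5e^{-z}$, we have*

$$|(P_N-P)g|\le c_0\eta r$$

*simultaneously for all $r\ge1/m$ and all functions $g$ of the following two kinds:*

*(a) $g$ is the indicator of $(-\infty,y]\times I$, where $I$ is an interval and $p(y)\le r$;*

*(b) $g(u,t)=\phi(t)$, where $\phi$ is nondecreasing with values in $[0,1]$ and $\mathbb E\phi(T)\le r$.*

*Proof.* Let $E_r$ be the union of the sets $(-\infty,y]\times\mathbb R$ with $p(y)\le r$ and the sets $\mathbb R\times J$, where $J$ is an upper half-line with $\mathbb P(T\in J)\le r$. Each of these two families is nested, so $P(E_r)\le2r$. Let $\omega(r)$ be the supremum of $|(P_N-P)(A)|$ over rectangles $A\subset E_r$.

Fix $w\ge1$ and let $n$ be the number of test points in $E_r$. By Bernstein's inequality, with probability at least $1-2e^{-w}$,

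$$|n/N-P(E_r)|\le2\sqrt{rw/N}+w/N,$$

and then $n\le3rN+2w$. Given $n\ge1$, these points are independent with law $Q=P(\cdot\mid E_r)$. For $A\subset E_r$,

$$|(P_N-P)(A)|\le\frac nN|Q_n(A)-Q(A)|+|n/N-P(E_r)|,$$

where the first term is absent if $n=0$. Fact 2.5 now shows that $\omega(r)\le c(\sqrt{rw/N}+w/N)$ with probability at least $1-3e^{-w}$.

Apply this with $r=2^j/m$ and $w=(j+1)z$ for every $j\ge0$. The failure probabilities sum to at most $5e^{-z}$. On the remaining event,

$$\omega(2^j/m)\le c\Big(\sqrt{2^j(j+1)}+j+1\Big)\frac\eta m\le c\,2^{3j/4}\frac\eta m .$$

Since $\omega$ is nondecreasing,

$$\omega(r)\le c\eta\,m^{-1/4}r^{3/4}\le c\eta r\qquad\text{for all } r\ge1/m .$$

This proves (a). For (b), write $\phi=\int_0^1\mathbb I\{\phi>v\}\,dv$. The set $\{\phi>v\}$ is an upper half-line, and its probability is at most $r/v$. Hence

$$|(P_N-P)g|\le\int_0^1\omega(r/v)\,dv\le c\eta r\int_0^1v^{-3/4}\,dv=4c\eta r.\qquad\square$$

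**Lemma 2.7.** *Suppose in addition that $c_0\eta\le1/2$. On the event of Lemma 2.6:*

*(a) $|\hat p(y)-p(y)|\le\frac12\max\{p(y),1/m\}$ for all $y$, and $\hat{\mathcal R}_{m/2}\subset\mathcal R_m\subset\hat{\mathcal R}_{2m}$;*

*(b) $\sup_{\mathcal R_m}|\hat G-G|\le8c_0\eta$.*

*Proof.* Put $\rho=\max\{p(y),1/\mu(\tau)\}$, so that $\mathcal R_m=\{\rho\ge1/m\}$. Apply Lemma 2.6(a) with $I=\mathbb R$, and Lemma 2.6(b) with $\phi(t)=\min\{t/\tau,1\}$. This gives the bound on $\hat p$ and

$$|\hat\rho-\rho|\le\tfrac12\max\{\rho,1/m\},\tag{2.1}$$

from which the inclusions follow.

Next, we express the error through a renewal equation. Fix $(y,\tau)\in\mathcal R_m$ and define, for $s\ge0$,

$$g_s(u,t)=\mathbb I\{u\le y,\ t\le s\}+\mathbb I\{u>y\}\,G(y;s-t).$$

Conditioning on the first restart gives $G(y;s)=Pg_s$. The same equation holds with $P_N$ and $\hat G$ in place of $P$ and $G$. Put

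$$d(s)=\hat G(y;s)-G(y;s),\qquad Z(s)=(P_N-P)g_s,\qquad \Lambda(dt)=P_N\big((y,\infty)\times dt\big).$$

Subtracting the two equations gives $d(s)=Z(s)+\int_{(0,s]}d(s-t)\Lambda(dt)$. Since $\min_iT_i>0$, finitely many iterations give

$$d(\tau)=\int_{[0,\tau]}Z(\tau-t)\,V(dt),\qquad V=\sum_{k\ge0}\Lambda^{*k}.\tag{2.2}$$

The total mass of $V$ is $1/\hat p(y)$, and $V[0,\tau]$ is at most the renewal function of the empirical running times. By Lemma 2.3 applied to $P_N$, and by (2.1),

$$V[0,\tau]\le\min\{1/\hat p(y),\,2\hat\mu(\tau)\}\le2/\hat\rho\le4/\rho.\tag{2.3}$$

It remains to bound $Z$. We have $g_s(u,t)-G(y;s)=a_s(u,t)-\phi_s(t)$, where

$$a_s(u,t)=\mathbb I\{u\le y\}\,\mathbb P(s-D_y<t\le s),\qquad \phi_s(t)=G(y;s)-G(y;s-t).$$

The function $a_s$ is a mixture of indicators of rectangles $(-\infty,y]\times I$. The function $\phi_s$ is nondecreasing with values in $[0,1]$. Because $Pg_s=G(y;s)$, we also have

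$$\mathbb E\phi_s(T)=Pa_s\le p(y)\le\rho .$$

Both parts of Lemma 2.6 therefore apply with $r=\rho$, and $|Z(s)|\le2c_0\eta\rho$ for all $s$. Together with (2.2) and (2.3), this gives $|d(\tau)|\le8c_0\eta$. □

For the simulation error we use a maximal inequality. A *bracket of size $\epsilon$* is a pair of events $A^-\subset A^+$ with $\mathbb P(A^+\setminus A^-)\le\epsilon$. It covers all events lying between the two.

**Fact 2.8** [vdV98, Corollary 19.35]. *Suppose that, for each $\epsilon\in(0,1)$, a class of events is covered by $n(\epsilon)$ brackets of size $\epsilon$. In $B$ independent trials, the expected supremum over the class of the absolute difference between frequency and probability is at most*

$$\frac c{\sqrt B}\int_0^1\sqrt{1+\log n(u^2)}\,du .$$

**Lemma 2.9.** *For any test data and any $m,z\ge1$, with $\mathbb P^*$-probability at least $1-e^{-z}$,*

$$\sup_{\hat{\mathcal R}_m}|\hat G_B-\hat G|\le c\sqrt{\frac{\log\log(16m)+z}{B}}.$$

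*Proof.* The argument applies to independent paths from any law, so we omit hats. Realize $Y_k$ as the quantile transform of a uniform variable $\xi_k$, with the pairs $(\xi_k,T_k)$ independent and identically distributed. Then $Y_k\le y$ exactly when $\xi_k\le p(y)$.

Fix $\epsilon\in(0,1)$. Put $p_i=e^{-i\epsilon}$ for $0\le i\le I$, where $I=\lceil\epsilon^{-1}\log(m/\epsilon)\rceil$. Let $D^{(i)}$ be the completion time of the first restart with $\xi_k\le p_i$. We cover the events $\{D_y\le\tau\}$, for $(y,\tau)\in\mathcal R_m$, by brackets of size $2\epsilon$.

*Case 1: $p(y)\le p_I$.* Here $p(y)\le\epsilon/m<1/m$, so $\tau\le\tau_m:=\max\{s:\mu(s)\le m\}$. The event lies between $\emptyset$ and $\{D^{(I)}\le\tau_m\}$. By Lemma 2.3, applied with outputs $\xi_k$, the latter has probability at most $2\epsilon$.

*Case 2: $p_{i+1}<p(y)\le p_i$.* Here $D^{(i)}\le D_y\le D^{(i+1)}$. The event $E_i=\{D^{(i)}\ne D^{(i+1)}\}$ has probability $1-p_{i+1}/p_i\le\epsilon$, and

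$$\{D^{(i)}\le\tau\}\setminus E_i\subset\{D_y\le\tau\}\subset\{D^{(i)}\le\tau\}.$$

Cutting at quantiles of $D^{(i)}$ covers the events $\{D^{(i)}\le\tau\}$, $\tau\ge0$, by at most $2/\epsilon$ brackets of size $\epsilon$. Removing $E_i$ from their lower sets gives the required brackets.

In total we have used at most $1+2I/\epsilon\le c\epsilon^{-3}\log(16m)$ brackets. By Fact 2.8, the expected supremum is at most $c\sqrt{\log\log(16m)/B}$. Changing one path changes the supremum by at most $1/B$, so the bounded differences inequality completes the proof. □

We can now prove the main result.

**Theorem 2.10.** *For every law $P$, all $N,B\ge1$ and all $m,z\ge1$, with probability at least $1-6e^{-z}$,*

$$\sup_{(y,\tau)\in\mathcal R_m}|\hat G_B(y;\tau)-G(y;\tau)|\le c\left(\sqrt{\frac{mz}N}+\sqrt{\frac{\log\log(16m)+z}B}\right).$$

*The same statement holds with $\mathcal R_m$ replaced by the observable region $\hat{\mathcal R}_m$.*

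*Proof.* If $c_0\sqrt{2mz/N}>1/2$, the bound is trivial for a large enough $c$. Otherwise, Lemma 2.7 at level $m$ bounds $\hat G-G$ on $\mathcal R_m$ and gives $\mathcal R_m\subset\hat{\mathcal R}_{2m}$. Lemma 2.9 at level $2m$ bounds $\hat G_B-\hat G$ there.

For the second statement, use Lemma 2.7 at level $2m$, which gives $\hat{\mathcal R}_m\subset\mathcal R_{2m}$, and Lemma 2.9 at level $m$. □

Next, we turn to the bias. Assumption 2.1 of [Xie17] requires the number of completed restarts in a bootstrap path, averaged over the test data, to have the law of $C(\tau)$. This is very restrictive.

**Proposition 2.11.** *If that assumption holds for some $N$ and all $\tau$, then $T$ is almost surely constant.*

*Proof.* Since $\{C(\tau)\ge2\}=\{S_2\le\tau\}$, the total time $S_2^*$ of two bootstrap draws must have the law of $S_2$. However, $\mathbb Ee^{-S_2^*}=\mathbb Ee^{-S_2}+\operatorname{Var}(e^{-T})/N$. □

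The next theorem needs no such assumption. Its proof starts from the classical coupling that lists resampled items in order of first appearance.

**Theorem 2.12.** *For every law $P$, all $N,B\ge1$, every target $y$ and every $\tau\ge0$,*

$$0\le G(y;\tau)-\mathbb E\hat G_B(y;\tau)\le\frac{80}N\,\mathbb E\big[K_y;\,D_y\le\tau\big]\le\frac{160}N\min\Big\{\frac1{p(y)},\mu(\tau)\Big\}.$$

*If $T\equiv1$, $\tau=m$ is an integer with $2\le m\le N$, and $p(y)=1/m$, then the difference is at least $(m-1)/(16N)$.*

*Proof.* Write $p,K,D$ for $p(y),K_y,D_y$, and put $q=1-p$ and $\kappa=\mathbb E[K;D\le\tau]$. The bias is zero if $p\in\{0,1\}$, so assume $0<p<1$. The last inequality follows from $\mathbb EK=1/p$, from $K\le C(\tau)$ on $\{D\le\tau\}$, and from Lemma 2.3.

*Step 1: Coupling.* Give each test restart an independent rate-one Poisson clock, and draw that restart whenever its clock rings. This generates a bootstrap path. Relabel the restarts in the order of their first rings $\theta_1<\dots<\theta_N$. The relabeled restarts are still independent with law $P$, and they are independent of the relabeled clocks. Extend them to an infinite independent sequence, and use this sequence to define $K$ and $D$.

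Let $D^*$ be the time at which the bootstrap path reaches $y$. If $K>N$, then $D^*=\infty$. If $K=n+1\le N$, then $D^*=D+\Delta$, where $\Delta\ge0$ is the time spent on repeated draws. Hence

$$G(y;\tau)-\mathbb E\hat G_B(y;\tau)=\mathbb P(D\le\tau<D^*)\ge0.\tag{2.4}$$

By Markov's inequality, the event $K>N/2$ contributes at most $2\kappa/N$ to (2.4). From now on, $n$ ranges over the integers with $0\le n\le N/2-1$. For these,

$$\mathbb E\theta_{n+1}=\sum_{i=0}^n\frac1{N-i}\le\frac{2(n+1)}N.\tag{2.5}$$

*Step 2: Comparing repeated draws with fresh draws.* Let $F_0$ be the law of $T$ given $Y>y$. Given $K=n+1$, the times $T_1,\dots,T_{n+1}$ are independent, and the first $n$ have law $F_0$. Put

$$W=\sup_{u\ge0}\Big(\#\{k\le n:T_k>u\}-4nF_0(u,\infty)\Big)\ge0 .$$

By the quantile transform, $W$ is stochastically at most $\max_{j\le n}(j-4n\zeta_{(j)})^+$, where the $\zeta_{(j)}$ are the order statistics of $n$ uniform variables. Since $\mathbb P(\zeta_{(j)}\le v)\le\binom njv^j$,

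$$\mathbb E[W\mid K=n+1]\le\sum_{j=1}^n\int_0^j\frac{(s/4)^j}{j!}\,ds\le\sum_{j\ge1}(e/4)^j<3 .$$

Moreover, $W$ is nondecreasing and $\mathbb I\{D\le\tau\}$ is nonincreasing in each running time. Harris's inequality therefore gives

$$\mathbb E[W;\,K=n+1,\,D\le\tau]\le3\,\mathbb P(K=n+1,\,D\le\tau).\tag{2.6}$$

Given the restarts and the first rings, $\Delta$ is the sum of the points of a Poisson process with intensity $\Lambda_1=\sum_{k\le n}(\theta_{n+1}-\theta_k)\delta_{T_k}$. By the definition of $W$, the measure

$$\Lambda_2=\theta_{n+1}(4nF_0+W\delta_\infty)$$

satisfies $\Lambda_1(u,\infty]\le\Lambda_2(u,\infty]$ for all $u\ge0$. The Poisson sum with intensity $\Lambda$ can be realized as $\sum_i\inf\{u\ge0:\Lambda(u,\infty]\le e_i\}$, where the $e_i$ are the points of a rate-one Poisson process. Thus the sum for $\Lambda_2$ stochastically dominates $\Delta$.

The process with intensity $\Lambda_2$ has a point at infinity with probability at most $\theta_{n+1}W$. By (2.5), (2.6) and the independence of the clocks, these points contribute at most $6\kappa/N$ to (2.4), after summing over $n$. The finite points are $L_n$ fresh draws from $F_0$, where $L_n$ is Poisson with random mean $4n\theta_{n+1}$. The variables $L_n$ increase stochastically with $n$, and $\mathbb EL_n\le8n(n+1)/N$.

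*Step 3: Summing over $n$.* Let $T^+$ have the law of $T$ given $Y\le y$, and let $S'_k$ be a random walk with steps $F_0$. Take $T^+$, $S'$ and the $L_n$ independent. Put

$$H=\max\{k\ge0:T^++S'_k\le\tau\},$$

with $H=-1$ if the set is empty. Given $K=n+1$, the time $D$ has the law of $T^++S'_n$. The remaining contribution to (2.4) is therefore at most

$$\sum_npq^n\,\mathbb P(n\le H<n+L_n),\qquad\text{while}\qquad\kappa=\mathbb E\,\sigma(H),\quad\sigma(h)=\sum_{k=0}^h(k+1)pq^k .$$

Condition on $H=h\ge0$. For $n\le h/2$, Markov's inequality gives

$$\mathbb P(L_n>h-n)\le\mathbb P(L_n\ge n+1)\le8n/N,$$

so these terms sum to at most $8\sigma(h)/N$. For $h/2<n\le h$, replace $q^n$ by $q^{h/2}$, and replace $L_n$ by $L_{n'}$, where $n'\le h$ is the largest index in this part of the sum. These terms then sum to at most

$$pq^{h/2}\,\mathbb EL_{n'}\le\frac{8pq^{h/2}h(h+1)}N\le\frac{64\sigma(h)}N,$$

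because $\sigma(h)\ge pq^{h/2}\sum_{k\le h/2}(k+1)\ge pq^{h/2}h(h+1)/8$. Adding all contributions gives $(2+6+8+64)\kappa/N=80\kappa/N$.

*Step 4: The example.* Let $R$ be the number of repeats among $m$ bootstrap draws. Then

$$\mathbb ER=\sum_{k=0}^{m-1}\big(1-(1-1/N)^k\big)\ge\frac{m(m-1)}{4N}.$$

The difference in (2.4) equals $\mathbb E[q^{m-R}-q^m]$, which is at least $pq^m\,\mathbb ER$. Since $p=1/m$ and $q^m\ge1/4$, it is at least $(m-1)/(16N)$. □

# Chapter 3: Reliable Time Intervals

In this chapter we show that neither term in Theorem 2.10 can be reduced. Fix any law $F$ for the running time and a horizon $\tau_{max}$, and put $m=\mu(\tau_{max})$. Let $\mathcal P(F)$ be the set of laws of $(Y,T)$ under which $T$ has law $F$. We write $\|\cdot\|$ for the supremum norm over all $y$ and all $\tau\in[0,\tau_{max}]$.

## 3.1 Number of Test Restarts

If $Y$ is independent of $T$, then $G(y;\tau)=\psi_\tau(p(y))$, where

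$$\psi_\tau(p)=1-\mathbb E(1-p)^{C(\tau)}.$$

Suppose $\mu(\tau)\ge2$. Lemma 2.3 gives $\mathbb EC(\tau)\ge\mu(\tau)/2$, and hence

$$\psi_\tau'(p)\ge\mathbb EC(\tau)-p\,\mathbb EC(\tau)^2\ge\frac{\mu(\tau)}4\qquad\text{for }0\le p\le\frac1{32\mu(\tau)}.\tag{3.1}$$

**Fact 3.1** (Bretagnolle–Huber; see [Tsy09, Chapter 2]). *For probability measures $Q_0,Q_1$ and any event $A$,*

$$Q_0(A)+Q_1(A^c)\ge\tfrac12e^{-\mathrm{KL}(Q_1\|Q_0)}.$$

**Theorem 3.2.** *Let $m\ge2$ and $z\ge1$, and fix a target $y$. Let $\tilde G$ be any estimator based on $N$ restarts. It may be randomized and may use knowledge of $F$. Then some $P\in\mathcal P(F)$ satisfies*

$$\mathbb P\left(|\tilde G-G(y;\tau_{max})|\ge\frac1{512}\min\Big\{1,\sqrt{\frac{mz}N}\Big\}\right)\ge\frac14e^{-z/32}.$$

*Proof.* Put $h=\min\{1,\sqrt{mz/N}\}$, $p_0=1/(64m)$ and $p_1=(1+h)p_0$. Under hypothesis $i$, let $Y$ be independent of $T$, equal to $y$ with probability $p_i$ and to $f(x_0)$ otherwise. By (3.1), the two values of $G(y;\tau_{max})$ differ by at least $h/256$. The divergence between the two sample laws is at most

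$$N\frac{(p_1-p_0)^2}{p_0(1-p_0)}\le2Np_0h^2\le\frac z{32}.$$

Apply Fact 3.1 to the event that $\tilde G$ exceeds the midpoint of the two values. □

## 3.2 Number of Bootstrap Paths

The iterated logarithm arises because targets at different scales are reached in substantially different sets of paths. The following minoration turns this into a lower bound.

**Fact 3.3** [Tal93]. *Let $t_1,\dots,t_n\in[-1,1]^B$, with $n\ge2$, have pairwise Euclidean distances at least $a$. For independent uniform signs $\varepsilon_b$,*

$$\mathbb E\max_j\sum_{b=1}^B\varepsilon_bt_{j,b}\ge c^{-1}\min\{a\sqrt{\log n},\,a^2\}.$$

**Theorem 3.4.** *For every $F$, every horizon with $m\ge2$, and all $N,B\ge1$,*

$$c^{-1}r\le\sup_{P\in\mathcal P(F)}\mathbb E\|\hat G_B-G\|\le cr,\qquad r=\min\left\{1,\ \sqrt{\frac mN}+\sqrt{\frac{\log\log(16m)}B}\right\}.$$

*The upper bound also holds for $1\le m<2$.*

*Proof.* The upper bound follows by integrating the tail bound in Theorem 2.10. Theorem 3.2 gives the lower bound $c^{-1}\min\{1,\sqrt{m/N}\}$. It remains to obtain the term in $B$, and we may assume that $m/N$ is below a sufficiently small absolute constant.

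We first choose well-separated events. Let $Y$ be uniform on $(f(x_0)-1,f(x_0))$ and independent of $T$. Put $m_j=2^{11j-10}$, and let $J\ge1$ be the largest index with $m_J\le m$. Then $\log(J+1)\ge c^{-1}\log\log(16m)$. For $j\le J$, choose $\tau_j\le\tau_{max}$ and $y_j$ with

$$\mu(\tau_j)=m_j,\qquad p(y_j)=\frac1{32m_j}.$$

By (3.1) and Lemma 2.3, we have $1/128\le G(y_j;\tau_j)\le1/16$. Apply Lemma 2.7 at level $32m$ with $z=3$. Since $m/N$ is small, with probability at least $1/2$ the test data satisfy

$$2^{-8}\le\hat G(y_j;\tau_j)\le\frac18\quad(j\le J),\qquad\frac{\hat p(y_j)}{\hat p(y_i)}\le3\cdot2^{-11}\le2^{-9}\quad(i<j\le J).$$

Fix such data. Let $A_j$ be the event that a bootstrap path reaches $y_j$ by time $\tau_j$, and put $A_{J+1}=\emptyset$.

Let $i<j\le J$. The first draw that reaches $y_i$ also reaches $y_j$ with probability $\hat p(y_j)/\hat p(y_i)$. If it does not, the additional time needed to reach $y_j$ is independent of the past and has CDF $\hat G(y_j;\cdot)$. Therefore

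$$\mathbb P^*(A_i\setminus A_j)\ge\Big(\hat G(y_i;\tau_i)-\frac{\hat p(y_j)}{\hat p(y_i)}\Big)\big(1-\hat G(y_j;\tau_j)\big)\ge\frac78\,2^{-9}.\tag{3.2}$$

The final bound also holds for $j=J+1$. In addition, $\mathbb P^*(A_i\setminus A_j)\le1/8$.

Next, we symmetrize. Let $\hat G_B'$ be computed from $B$ further paths. Let $t_{j,b}$ be the indicator of $A_j$ for the $b$th original path minus that for the $b$th further path. The triangle inequality and symmetry give

$$2\,\mathbb E^*\|\hat G_B-G\|\ge\mathbb E^*\|\hat G_B-\hat G_B'\|\ge\frac1B\,\mathbb E^*\max_j\Big|\sum_b\varepsilon_bt_{j,b}\Big|.\tag{3.3}$$

For $i<j$, we have $t_{i,b}-t_{j,b}\ge1$ whenever the original path belongs to $A_i\setminus A_j$ and the further path does not. By (3.2), this has probability at least $\gamma=2^{-10}$, independently over $b$. Chernoff's inequality gives

$$\mathbb P^*\big(\|t_i-t_j\|_2^2<\gamma B/2\big)\le e^{-\gamma B/8}.$$

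*Case 1: $e^{\gamma B/16}\ge2$.* Put $n=\min\{J+1,\lfloor e^{\gamma B/16}\rfloor\}\ge2$. By a union bound, with probability at least $1/2$ the vectors $t_1,\dots,t_n$ have pairwise distances at least $\sqrt{\gamma B/2}$. Also, $\log n\ge\min\{\log(J+1),\gamma B/32\}$. By Fact 3.3, the right side of (3.3) is at least

$$c^{-1}\min\{1,\sqrt{\log(J+1)/B}\}.$$

*Case 2: $e^{\gamma B/16}<2$.* Here $B$ is bounded by an absolute constant. With probability at least $\gamma$ we have $t_{1,1}\ne0$, and then the average of $|\sum_b\varepsilon_bt_{1,b}|$ over the signs is at least $1$. The right side of (3.3) is thus at least $\gamma/B\ge c^{-1}$.

Averaging over the test data completes the proof. □

## 3.3 Conditions for Consistency

**Corollary 3.5.** *(a) Let $N$, $B$, $F$ and $\tau_{max}$ vary along any sequence with $m\ge2$. Then $\sup_{P\in\mathcal P(F)}\mathbb E\|\hat G_B-G\|\to0$ if and only if*

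$$\frac mN\to0\qquad\text{and}\qquad\frac{\log\log(16m)}B\to0.$$

*The first condition is necessary for every estimator.*

*(b) Fix $P$ with $\mathbb P(Y<f(x_0))>0$. As $N,B\to\infty$, the supremum of $|\hat G_B-G|$ over all $y$ and all $\tau\in[0,\infty)$ tends to zero in probability if and only if $Y$ has an atom at its essential infimum.*

*Proof.* Part (a) follows from Theorems 3.2 and 3.4.

For (b), suppose that the atom exists and has mass $p_0$. Below the atom, $G$ and $\hat G_B$ vanish almost surely. All other pairs $(y,\tau)$ lie in $\mathcal R_{1/p_0}$, so Theorem 2.10 applies.

If there is no such atom, then almost surely there is a target $y<\min_{i\le N}Y_i$ with $p(y)>0$. For this target, $\hat G_B(y;\tau)=0$ at all times, while $G(y;\tau)\to1$ as $\tau\to\infty$. □

The atom in (b) always exists when the restarts come from a finite set of random seeds.

The bounds also control the quantiles used to compare algorithms in [Xie17]. If $\|\hat G_B-G\|\le\epsilon$, then for all $\tau\le\tau_{max}$ and $\epsilon<\beta<1-\epsilon$,

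$$G^{-1}(\beta-\epsilon;\tau)\le\hat G_B^{-1}(\beta;\tau)\le G^{-1}(\beta+\epsilon;\tau).$$

# Chapter 4: Conclusion

## 4.1 Contribution

For independent, identically distributed restarts with positive running times, we have replaced fixed-time consistency of the bootstrap estimator by a finite-sample bound that is uniform in time and objective value. For each running time distribution and each horizon with $m\ge2$, the bound has the exact worst-case order in $N$, $B$ and the horizon. Worst-case accuracy $\epsilon$, for small $\epsilon$, takes order $m/\epsilon^2$ test restarts and order $\log\log(16m)/\epsilon^2$ paths. This agrees qualitatively with the experiments in [Xie17], where the reliable time interval grew with $N$ and was insensitive to $B$. We have also proved that the bias is always non-positive and is $O(m/N)$, which settles the question about Assumption 2.1 raised there.

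## 4.2 Future Work

The constant in Theorem 2.10 is not evaluated here. A good numerical value would turn the statement for $\hat{\mathcal R}_m$ into a practical confidence band. The lower bounds are worst-case over outputs, so a particular algorithm may be easier to assess. The order of the bias is shown to be sharp only for constant running times, and its exact order for a given $F$ remains open. Adaptive restarts are not covered, since they break the renewal equation behind (2.2).

# Bibliography

[BLM13] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[Eri73] K. B. Erickson. The strong law of large numbers when the mean is undefined. *Transactions of the American Mathematical Society*, 185:371–381, 1973.

[GP93] R. Grübel and S. M. Pitts. Nonparametric estimation in renewal theory I: The empirical renewal function. *The Annals of Statistics*, 21(3):1431–1451, 1993.

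[HAB+16] N. Hansen, A. Auger, D. Brockhoff, D. Tušar, and T. Tušar. COCO: Performance assessment. arXiv:1605.03560, 2016.

[HLX18] W. Hare, J. Loeppky, and S. Xie. Methods to compare expensive stochastic optimization algorithms with random restarts. *Journal of Global Optimization*, 72:781–801, 2018.

[KW58] J. Kiefer and J. Wolfowitz. On the deviations of the empiric distribution function of vector chance variables. *Transactions of the American Mathematical Society*, 87:173–186, 1958.

[LCH24] N. Lourie, K. Cho, and H. He. Show your work with confidence: Confidence bands for tuning curves. In *NAACL*, 2024. arXiv:2311.09480.

[Pit94] S. M. Pitts. Nonparametric estimation of compound distributions with applications in insurance. *Annals of the Institute of Statistical Mathematics*, 46:537–555, 1994.

[SB26] S. Sarkar and S. Baichoo. Cheap to draw, expensive to trust: Certifying test-time scaling curves. arXiv:2609.40190, 2026.

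[Tal93] M. Talagrand. Regularity of infinitely divisible processes. *The Annals of Probability*, 21(1):362–432, 1993.

[TLX+20] R. Tang, J. Lee, J. Xin, X. Liu, Y. Yu, and J. Lin. Showing your work doesn't always work. In *ACL*, 2020. arXiv:2004.13705.

[Tsy09] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[vdV98] A. W. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.

[Xie17] S. Xie. Methods to compare expensive stochastic optimization algorithms with application to road design. Master's thesis, University of British Columbia, 2017.
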